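# DIMENSION BOUNDS FOR METRIC REGULARITY AND HEMIREGULARITY OF VARIATIONAL SYSTEMS WITH PARAMETER-DEPENDENT FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivaluedness of a monotone field is a known obstruction to metric regularity of solution maps to generalized equations when the field is independent of the parameters. We study how far this obstruction persists when the field depends on $k\ge1$ real parameters. The setting is that of arbitrary Banach spaces, a Lipschitzian base with a surjective strict partial derivative in an additional parameter, and a field whose value at the reference point is convex. If the solution map is hemiregular at all nearby points, the dimension of this value is at most $k(2-\alpha)/\alpha$ for monotone fields with $\alpha$-Hölder moving graphs, at most $2k-1$ for subdifferentials of Lipschitzian families of convex functions, and at most $\max\{k,2k-2\}$ for normal cones to Lipschitzian families of convex sets. Examples show that all three bounds are exact. We also obtain stronger bounds under metric regularity, whose exactness is established only when they reduce to $k$.

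*Keywords:* Parametric variational systems; Monotone fields; Moving convex sets; Metric regularity and hemiregularity; Sard-type theorems

## 1 Introduction

This paper deals with obstructions to regularity for the *generalized equation*

$$0\in f(x,p,y)+Q(p,y). \tag{1.1}$$

The *decision* variable $y$ belongs to a Banach space $Y$. The *base* $f:X\times\mathbb R^k\times Y\to Y^*$ depends on a parameter $x$ from a Banach space $X$ and on $p\in\mathbb R^k$, while the *field* $Q:\mathbb R^k\times Y\rightrightarrows Y^*$ involves only the parameter $p$ and is monotone in $y$. We consider the *solution map*

$$S(x,p):=\{y\in Y\mid 0\in f(x,p,y)+Q(p,y)\} \tag{1.2}$$

near a point $(\bar x,\bar p,\bar y)$ of its graph.

Our starting point is the *failure of metric regularity* for fields independent of the parameters. It was discovered by Mordukhovich [12] in Asplund spaces on the basis of [8] and Kenderov's theorem [10], and extended to arbitrary Banach spaces by Aragón Artacho and Mordukhovich [1, Theorem 4.2 and Corollary 4.4]. A quasimonotone version appears in [3]. For convex-valued monotone fields and bases with surjective partial derivatives, these results say that metric regularity of $S$ forces $\dim Q(\bar y)=0$.

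As shown in [1, Remark 3.6(iii)], the equivalence behind this conclusion breaks down for *parameter-dependent* fields. So does the conclusion itself: the normal cone to the moving point $\{p\}\subset\mathbb R^k$ has $k$-dimensional values and gives the regular solution map $S(x,p)=p$. Sufficient conditions for regularity of parameter-dependent systems can be found in [7, 13]. We ask for a necessary condition: *how large can $\dim Q(\bar p,\bar y)$ be if $k$ parameters in the field make $S$ regular?* We know of no earlier bound of this kind for $k\ge1$.

Along with metric regularity we consider its pointwise version, *hemiregularity* [2], required at all nearby points with constants that may depend on the point. Under the standing assumptions (H1) and (H2) of Section 2, we prove the following upper bounds on $\dim Q(\bar p,\bar y)$ for the three classes of fields in Definition 2.3.

| Field | $S$ hemiregular at all nearby points | $S$ metrically regular |
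|---|---|---|
| monotone, with graph $\alpha$-Hölder in $p$ | $k(2-\alpha)/\alpha$ | $1+(k-1)(2-\alpha)/\alpha$ |
| subdifferential of a convex potential Lipschitzian in $p$ | $2k-1$ | $\max\{k,2k-2\}$ |
| normal cone to a convex set Lipschitzian in $p$ | $\max\{k,2k-2\}$ | $\max\{k,2k-3\}$ |

*The integer part of every hemiregularity bound is attained*, for all $k\ge1$ and $\alpha\in(0,1]$. Thus the count of one dimension per parameter is correct for Lipschitzian graphs, but is off by a factor tending to two for Lipschitzian potentials and sets. For instance, the norm of $\mathbb R^3$ belongs to a Lipschitzian two-parameter family of convex functions whose proximal mapping is hemiregular everywhere near the origin, whereas the norm of $\mathbb R^4$ belongs to no such family.

The metric regularity bounds are attained whenever their integer part is $k$. This covers Lipschitzian graphs for every $k$, potentials for $k\le2$, and sets for $k\le3$. We do not know whether they are exact in the remaining cases.

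Section 2 gives the definitions and a reduction to finite dimensions. Section 3 treats monotone fields by a covering argument based on Minty's change of variables [11]. Section 4 treats potentials and moving sets by means of a Sard-type lemma. Section 5 contains the examples.

Our terminology follows [1, 14]. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\mathbb B$ for the closed Euclidean unit ball. The dimension of a convex set is that of its affine hull. The letter $C$ denotes constants that may change from line to line and do not depend on the small quantities $\tau,\rho,\delta,\eta$.

## 2 Basic Definitions and Preliminaries

**Definition 2.1. (Metric regularity and hemiregularity.)** *Let $F$ be a set-valued mapping between Banach spaces, and let $(\bar w,\bar y)\in\operatorname{gph}F$.*

(i) *$F$ is* METRICALLY REGULAR AROUND *$(\bar w,\bar y)$ if there is $\kappa>0$ such that*
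$$\operatorname{dist}(w,F^{-1}(y))\le\kappa\operatorname{dist}(y,F(w))\quad\text{for all }(w,y)\text{ near }(\bar w,\bar y).$$

(ii) *$F$ is* HEMIREGULAR AT *$(\bar w,\bar y)$ if there is $\kappa>0$ such that*
$$\operatorname{dist}(\bar w,F^{-1}(y))\le\kappa\|y-\bar y\|\quad\text{for all }y\text{ near }\bar y.$$
*It is* HEMIREGULAR NEAR *$(\bar w,\bar y)$ if it is hemiregular at each point of its graph in some neighborhood of $(\bar w,\bar y)$.*

Metric regularity around a point implies hemiregularity near it.

From now on $k\ge1$. We translate the reference point so that $\bar p=0$ and $\bar y=0$, and put $\bar z:=-f(\bar x,0,0)\in Q(0,0)$. Regularity properties of $S$ refer to this point unless stated otherwise. Our *standing assumptions* are as follows.

**(H1)** The base $f$ is Lipschitz continuous around $(\bar x,0,0)$. There are a surjective bounded linear operator $A:X\to Y^*$ and $\mu\ge0$ with $\mu\cdot\operatorname{reg}A<1$ such that, locally,
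$$\|f(x,p,y)-f(x',p,y)-A(x-x')\|\le\mu\|x-x'\|.$$

**(H2)** The set $Q(0,0)$ is convex.

Here $\operatorname{reg}A$ is the infimum of the metric regularity constants of $A$. Assumption (H1) is that of [1, Theorem 3.3]. It holds, in particular, if $f$ is strictly differentiable with $\nabla_xf(\bar x,0,0)$ surjective. Assumption (H2) holds for maximal monotone fields and for subdifferentials of convex functions. We use the following special case of [1, Lemma 3.1].

**Proposition 2.2. (Solvability in the base parameter.)** *Under* (H1), *for all $(p,y,z)$ near $(0,0,\bar z)$ there is $x$ with $f(x,p,y)+z=0$ and $\|x-\bar x\|\le C(|p|+\|y\|+\|z-\bar z\|)$.*

**Definition 2.3. (Classes of parameter-dependent fields.)** *Each of the following conditions is required to hold, with some $a,L>0$, whenever $|p|,|p'|,\|y\|,\|z-\bar z\|\le a$.*

$(\mathrm G_\alpha)$ *The mappings $Q(p,\cdot)$ are monotone, $\alpha\in(0,1]$, and for $z\in Q(p,y)$ there are $y'$ and $z'\in Q(p',y')$ with*
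$$\|y'-y\|+\|z'-z\|\le L|p-p'|^\alpha.$$

(E) *$Q(p,\cdot)=\partial\varphi(p,\cdot)$ for proper convex functions $\varphi(p,\cdot)$, and for $\varphi(p,y)<\infty$ there is $y'$ with*
$$\|y'-y\|\le L|p-p'|\quad\text{and}\quad\varphi(p',y')\le\varphi(p,y)+L|p-p'|.$$

(N) *$Q(p,y)=N(y;\Omega(p))$ for nonempty convex sets $\Omega(p)$, and for $y\in\Omega(p)$ there is $y'\in\Omega(p')$ with $\|y'-y\|\le L|p-p'|$.*

Condition (E) covers potentials that are convex in $y$ and locally Lipschitzian in $(p,y)$. Condition (N) is the Lipschitz-like property of $\Omega$, which is the case of indicator functions in (E).

The translation example
$$X=Y=\mathbb R^k,\qquad f=y-x,\qquad Q(p,y)=N(y;\{p\}),\qquad S(x,p)=p \tag{2.1}$$
satisfies all three conditions. In it $S$ is metrically regular and $\dim Q(0,0)=k$.

We call $(p,y,z)$ *admissible* if $z\in Q(p,y)$ and $|p|,\|y\|,\|z-\bar z\|\le a$. The next lemma removes the base from the problem and selects finitely many directions in $Y$. Its second assertion is a discrete form of path lifting; cf. [5, Lemma 4.4].

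**Lemma 2.4. (Finite-dimensional reduction.)** *Assume* (H1) *and* (H2), *and let $d$ be an integer with $1\le d\le\dim Q(0,0)$. There are a linear operator $J:\mathbb R^d\to Y$, concentric closed balls $D\subset\widetilde D\subset\mathbb R^d\setminus\{0\}$ of radii $r$ and $2r$, and an affine mapping $\zeta\mapsto z_\zeta$ from $\widetilde D$ to $Q(0,0)$ with*
$$J^*z_\zeta=\zeta,\qquad\|z_\zeta-\bar z\|\le a/2,$$
*such that the following hold with some $M\ge1$ and $t_0>0$.*

(i) *If $S$ is hemiregular near the reference point, there is a set $D_0\subset D$ of positive outer measure such that, for all $\zeta\in D_0$ and $|u|\le t_0$, some admissible triple $(p,Ju,z)$ satisfies*
$$|p|+\|z-z_\zeta\|\le M|u|.$$

(ii) *If $S$ is metrically regular around the reference point, then for every $\zeta\in D$ and every chain $0=u_0,u_1,\dots,u_n$ with $\sum|u_i-u_{i-1}|\le t_0$ there are admissible triples $(p_i,Ju_i,z_i)$ with $(p_0,z_0)=(0,z_\zeta)$ and*
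$$|p_i-p_{i-1}|+\|z_i-z_{i-1}\|\le M|u_i-u_{i-1}|.$$

*Proof.* By convexity, $Q(0,0)$ contains a $d$-dimensional simplex inside any prescribed neighborhood of $\bar z$. Let $e_1^*,\dots,e_d^*$ be a basis of its direction space. Choose $e_j\in Y$ with $\langle e_i^*,e_j\rangle=\delta_{ij}$ and put $Ju:=\sum u_je_j$. Then $J^*$ maps the affine hull of the simplex bijectively onto $\mathbb R^d$. Let $\zeta\mapsto z_\zeta$ be the inverse mapping, and choose $\widetilde D$ inside the image of the simplex so that it omits the origin.

Let $z\in Q(p,y)$ with $(p,y,z)$ close to $(0,0,\bar z)$. Proposition 2.2 provides $x$ close to $\bar x$ with $f(x,p,y)=-z$, so that $y\in S(x,p)$. Hemiregularity at this point gives, for $y'$ near $y$, a pair $(x',p')\in S^{-1}(y')$ with $\|x'-x\|+|p'-p|\le\kappa\|y'-y\|$. Since $f$ is Lipschitz continuous, $z':=-f(x',p',y')$ satisfies
$$z'\in Q(p',y'),\qquad|p'-p|+\|z'-z\|\le\kappa'\|y'-y\|. \tag{2.2}$$

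In case (i), apply (2.2) at $(0,0,z_\zeta)$. Let $D_M$ be the set of $\zeta\in D$ such that for each $|u|\le1/M$ there are $p$ and $z\in Q(p,Ju)$ with $|p|+\|z-z_\zeta\|\le M|u|$. The sets $D_M$, $M\in\mathbb N$, cover $D$, so one of them has positive outer measure. Take it as $D_0$, and take $t_0$ small enough to ensure admissibility.

In case (ii), (2.2) holds with a single constant $\kappa'$ for all $(p,y,z)$ and $y'$ in fixed neighborhoods. Choose the simplex sufficiently close to $\bar z$ and apply (2.2) successively. For small $t_0$ the resulting triples are admissible and remain in these neighborhoods. $\square$

It suffices below to bound each integer $d$ to which Lemma 2.4 applies. This also excludes $\dim Q(0,0)=\infty$.

## 3 Failure of Regularity for Monotone Fields with Moving Graphs

Assume $(\mathrm G_\alpha)$, take admissible triples $(p,y,z)$ and $(p',y',z')$, and put $\varepsilon:=L|p-p'|^\alpha$. Move $(y,z)$ by at most $\varepsilon$ into the graph of $Q(p',\cdot)$. Monotonicity of this mapping then gives
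$$\langle z-z',y-y'\rangle\ge-\varepsilon\big(\|z-z'\|+\|y-y'\|+\varepsilon\big). \tag{3.1}$$

In the notation of Lemma 2.4, for $\tau\in(0,1]$ and $\Pi\subset\mathbb R^k$ let $\Gamma_\tau(\Pi)$ consist of those $(v,\zeta)\in\mathbb B\times D$ for which some admissible triple $(p,\tau Jv,z)$ satisfies $p\in\Pi$ and $\|z-z_\zeta\|\le M\tau$.

**Lemma 3.1. (Thinness over small parameter sets.)** *If $\operatorname{diam}\Pi\le\tau^{2/\alpha}$, then $\Gamma_\tau(\Pi)$ is covered by at most $C\tau^{-d}$ sets of diameter at most $C\tau$.*

*Proof.* Take $(v,\zeta),(v',\zeta')\in\Gamma_\tau(\Pi)$ and corresponding triples. Then $\varepsilon\le L\tau^2$ and
$$\|y-y'\|\le C\tau,\qquad\|z-z'\|\le C(|\zeta-\zeta'|+\tau),\qquad|J^*(z-z')-(\zeta-\zeta')|\le C\tau.$$
Dividing (3.1) by $\tau$, we get
$$\langle\zeta-\zeta',v-v'\rangle\ge-C\tau\big(|\zeta-\zeta'|+|v-v'|+\tau\big).$$
If in addition $|(v+\zeta)-(v'+\zeta')|\le\tau$, it follows that
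$$|v-v'|^2+|\zeta-\zeta'|^2\le\tau^2+C\tau\big(|\zeta-\zeta'|+|v-v'|+\tau\big),$$
and hence $|v-v'|+|\zeta-\zeta'|\le C\tau$. It remains to cover $\mathbb B+D$ by $C\tau^{-d}$ sets of diameter at most $\tau$. $\square$

**Theorem 3.2. (Dimension bounds for monotone fields.)** *Assume* (H1), (H2), *and* $(\mathrm G_\alpha)$.

(i) *If $S$ is hemiregular near the reference point, then $\dim Q(0,0)\le k(2-\alpha)/\alpha$.*

(ii) *If $S$ is metrically regular around it, then $\dim Q(0,0)\le1+(k-1)(2-\alpha)/\alpha$.*

*Proof.* Put $\gamma:=(2-\alpha)/\alpha$. In case (i), Lemma 2.4(i) gives
$$\mathbb B\times D_0\subset\Gamma_\tau(\{|p|\le M\tau\})$$
for all small $\tau$. The ball $\{|p|\le M\tau\}$ is covered by $C\tau^{-k\gamma}$ sets of diameter at most $\tau^{2/\alpha}$. By Lemma 3.1, the outer measure of $\mathbb B\times D_0$ is at most
$$C\tau^{-k\gamma}\tau^{-d}\tau^{2d}=C\tau^{d-k\gamma}.$$
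This outer measure is positive and independent of $\tau$, so $d\le k\gamma$.

To prove (ii), suppose that $\omega:=d-1-(k-1)\gamma>0$. Decrease $t_0$ so that $\|J^*\|Mt_0\le r/2$. Given a unit vector $e\in\mathbb R^d$ and $\zeta\in D$, apply Lemma 2.4(ii) to a uniform subdivision of the segment $[0,t_0e]$. Denote the resulting triples by $(p_t,tJe,z_t)$. Comparing them with $(0,0,z_{\zeta+re})$ in (3.1), we obtain
$$-\frac{rt}{2}\ge t\langle J^*z_t-\zeta-re,e\rangle\ge-C|p_t|^\alpha.$$
Consequently
$$|p_t|/M\le t\le C|p_t|^\alpha. \tag{3.2}$$

Fix a small $\rho\in(0,1)$ and use a subdivision with mesh at most $\rho^{2/\alpha}/M$. By (3.2) at $t=t_0$, there is a first subdivision point $t$ with $|p_t|\ge\rho$. It satisfies
$$p_t\in\Pi:=\{p\mid\rho\le|p|\le\rho+\rho^{2/\alpha}\},\qquad\rho/M\le t\le C\rho^\alpha.$$
Assign to $(e,\zeta)$ the power $\tau$ of $2$ with $\tau/2<t\le\tau$. Then $(te/\tau,\zeta)\in\Gamma_\tau(\Pi)$.

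Since $\rho\le M\tau$, the shell $\Pi$ has radius at most $C\tau$ and thickness at most $C\tau^{2/\alpha}$. It is therefore covered by $C\tau^{-(k-1)\gamma}$ sets of diameter at most $\tau^{2/\alpha}$. The mapping $v\mapsto v/|v|$ is Lipschitz continuous on $\{|v|\ge1/2\}$. By Lemma 3.1, the pairs assigned to $\tau$ thus form a subset of $\mathbb S^{d-1}\times D$ of outer measure at most
$$C\tau^{-(k-1)\gamma}\tau^{-d}\tau^{2d-1}=C\tau^\omega.$$
Summing over the powers of two $\tau\le C\rho^\alpha$ bounds the measure of $\mathbb S^{d-1}\times D$ by $C\rho^{\alpha\omega}$. This is impossible for small $\rho$. $\square$

**Remark 3.3. (Discussion of the assumptions.)**

(i) For $\alpha=1$ both assertions give $\dim Q(0,0)\le k$, which is exact by (2.1). Monotonicity cannot be omitted here. Csörnyei [6] constructed a Lipschitz continuous and metrically regular mapping $F:\mathbb R^2\times\mathbb R\to\mathbb R^2$ that vanishes on a plane, which we may take to be $\mathbb R^2\times\{0\}$. For $f=-x$ and $Q(p,y):=\{z\mid F(z,p)=y\}$ the graphs move in a Lipschitzian way and $S=F$, although $k=1$ and $Q(0,0)=\mathbb R^2$.

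(ii) The two relaxations of metric regularity studied in [1] impose no dimension bound under $(\mathrm G_1)$. Let $X=Y=\mathbb R^d$, $k=1$, and $f=-x$. The field $N(y;\{0\})$ gives $S\equiv0$, which is metrically *subregular*. The field $\{z\mid y=|p|z\}$ gives $S(x,p)=|p|x$, which is metrically regular wherever $p\ne0$ and hence *weakly* metrically regular everywhere.

## 4 Failure of Regularity for Lipschitzian Potentials and Moving Sets

Lipschitzian motion of a convex set is known to yield only $1/2$-Hölder motion of solutions to strongly monotone variational inequalities; see Yen [15]. This suggests the bound $2k$. To get below it, we show that the square-root estimate can be improved on most small cells.

We work with sets $T$ of quadruples $(q,v,\zeta,s)$, to be read as parameter, point, subgradient, and function value, such that
$$s'\ge s+\langle\zeta,v'-v\rangle-C_0|q-q'|\quad\text{for all }(q,v,\zeta,s),(q',v',\zeta',s')\in T. \tag{4.1}$$

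**Lemma 4.1. (Sard-type covering estimate.)** *Let $m\ge1$, and let $T\subset\mathbb R^m\times\mathbb R^d\times\mathbb R^d\times\mathbb R$ be a compact set satisfying* (4.1). *There is $C$ with the following property. For each $\eta\in(0,1)$ and all sufficiently small $\delta>0$, depending on $\eta$, the set $T$ is a union of at most*
$$C\delta^{-2m}(\eta\delta)^{-d}$$
*compact pieces, on each of which $q$ varies by at most $\delta^2$ and $(v,\zeta)$ varies by at most $C\eta\delta$.*

*Proof.* The function
$$g(q,v):=\max_{(q',v',\zeta',s')\in T}\big\{s'+\langle\zeta',v-v'\rangle-C_0|q-q'|\big\}$$
is Lipschitz continuous and is convex in $v$. By (4.1), each point of $T$ satisfies $g(q,v)=s$ and $\zeta\in\partial_vg(q,v)$. The Moreau envelope
$$\psi(q,w):=\min_v\big\{g(q,v)+\tfrac12|w-v|^2\big\}$$
is Lipschitz continuous, with constant $C_0$ in $q$. It is convex and differentiable in $w$, and $F:=\nabla_w\psi$ is $1$-Lipschitz in $w$. On $T$ we have
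$$(v,\zeta)=\big(w-F(q,w),F(q,w)\big)\quad\text{with }w=v+\zeta. \tag{4.2}$$

Define
$$\Delta_{h,b}(q,w):=\psi(q+h,w+b)-\psi(q,w+b)-\psi(q+h,w)+\psi(q,w).$$
Since $0\le\psi(q,w+b)-\psi(q,w)-\langle F(q,w),b\rangle\le|b|^2/2$, we get
$$|\langle F(q+h,w)-F(q,w),b\rangle|\le|\Delta_{h,b}(q,w)|+|b|^2/2. \tag{4.3}$$
Using $|\Delta_{h,b}|\le2C_0|h|$ and taking $|b|=|h|^{1/2}$ gives
$$|F(q+h,w)-F(q,w)|\le C_1|h|^{1/2},\qquad C_1:=2C_0+1. \tag{4.4}$$

We next improve (4.4) on average. Let $R$ be a cube containing all pairs $(q,v+\zeta)$ arising from $T$, and let $R'$ be its unit neighborhood. Integrating $\nabla_q\psi$ along segments yields, for $|h|\le1$,
$$\int_R|\Delta_{h,b}|\le|h|\,\omega(b),\qquad\omega(b):=\int_{R'}|\nabla_q\psi(q,w+b)-\nabla_q\psi(q,w)|\,dq\,dw.$$
Here $\omega(b)\to0$ as $b\to0$, by continuity of translations in $L^1$. Apply (4.3) to the coordinate vectors $b_1,\dots,b_d$ scaled to length $\lambda\delta$. For $|h|\le2\delta^2$ this gives
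$$\frac1\delta\int_R|F(q+h,w)-F(q,w)|\le\sum_{i=1}^d\Big(\frac{2\omega(b_i)}{\lambda}+\frac{\lambda\operatorname{vol}R}{2}\Big).$$
Letting first $\delta\downarrow0$ and then $\lambda\downarrow0$, we conclude that
$$\sup_{|h|\le2\delta^2}\int_R|F(q+h,w)-F(q,w)|=o(\delta). \tag{4.5}$$

Fix $\eta$, and call $(q,w)\in R$ *bad* if $|F(q+h,w)-F(q,w)|>\eta\delta$ for some $|h|\le\delta^2$. By (4.4), this difference then exceeds $\eta\delta/2$ on a ball of increments of radius $(\eta\delta/(2C_1))^2$. That ball occupies a fraction of $\{|h|\le2\delta^2\}$ independent of $\delta$. Fubini's theorem and (4.5) now show that the measure of the bad set tends to zero with $\delta$.

Divide $R$ into $n\le C\delta^{-2m}(\eta\delta)^{-d}$ congruent closed boxes of $q$-diameter at most $\delta^2$ and $w$-diameter at most $\eta\delta$. On a box containing a point that is not bad, $F$ varies by at most $4\eta\delta$. There are only $o(n)$ other boxes. Cut each of them into at most $C\eta^{-2m}$ boxes of $q$-diameter at most $(\eta\delta)^2$. On these, $F$ varies by at most $(C_1+1)\eta\delta$. For small $\delta$ there are at most $2n$ boxes altogether, and by (4.2) their preimages in $T$ are the required pieces. $\square$

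**Theorem 4.2. (Dimension bounds for subdifferential and normal cone fields.)** *Assume* (H1) *and* (E).

(i) *If $S$ is hemiregular near the reference point, then $\dim Q(0,0)\le2k-1$. Under* (N) *this improves to $\dim Q(0,0)\le\max\{k,2k-2\}$.*

(ii) *If $S$ is metrically regular around it, then $\dim Q(0,0)\le\max\{k,2k-2\}$. Under* (N) *this improves to $\dim Q(0,0)\le\max\{k,2k-3\}$.*

*Proof.* We first rescale the field at the reference point. Normalize $\varphi(0,0)=0$. For admissible triples $(p,y,z)$ and $(p',y',z')$, condition (E) provides $\tilde y$ with $\|\tilde y-y'\|\le L|p-p'|$ and
$$\varphi(p',y')+L|p-p'|\ge\varphi(p,\tilde y)\ge\varphi(p,y)+\langle z,\tilde y-y\rangle.$$
Since $z$ is bounded, the sets
$$T_\tau:=\big\{\big(p/\tau,\ u/\tau,\ J^*z,\ \varphi(p,Ju)/\tau\big)\ \big|\ (p,Ju,z)\text{ is admissible}\big\}$$
satisfy (4.1) with a common constant $C_0$. They contain $(0,0,\zeta,0)$ for every $\zeta\in\widetilde D$. Comparison with such a point gives $|s|\le C(|q|+|v|)$ on $T_\tau$.

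Choose $\tau_n\downarrow0$ so that $T_{\tau_n}$ converges in the Painlevé–Kuratowski sense to a closed set $T$; see [14, Theorem 4.18]. Then $T$ satisfies (4.1). Every sequence of points of $T_{\tau_n}$ with bounded $(q,v)$ has a cluster point, and that point lies in $T$.

Take a point of $T$ with $\zeta\in D$ and $v\ne0$. Adding the two inequalities (4.1) for this point and $(0,0,\zeta+rv/|v|,0)$ gives
$$r|v|\le2C_0|q|. \tag{4.6}$$
Under (N) we take $\varphi$ to be the indicator function, so $s=0$ on $T$. In that case two points of $T$ with the same $\zeta$ satisfy
$$|\langle\zeta,v-v'\rangle|\le C_0|q-q'|. \tag{4.7}$$

To prove (i), let $T_0$ be the compact part of $T$ on which $|q|\le M$, $|v|\le1$, and $\zeta\in D$. Applying Lemma 2.4(i) with $u=\tau_nv$ and passing to a cluster point, we see that the projection of $T_0$ to the variables $(v,\zeta)$ contains $\mathbb B\times D_0$. It therefore has positive measure. By Lemma 4.1 with $m=k$, this measure is at most
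$$C\delta^{-2k}(\eta\delta)^{-d}(\eta\delta)^{2d}=C\eta^d\delta^{d-2k}. \tag{4.8}$$
As $\eta$ is arbitrary, $d\ge2k$ is impossible.

Under (N), use (4.7) and the fact that $0\notin D$. For fixed $\zeta$, the vectors $v$ occurring in one piece lie in a ball of radius $C\eta\delta$ and in a slab of width $C\delta^2$. By Fubini's theorem, (4.8) can be replaced by
$$C\delta^{-2k}(\eta\delta)^{-d}(\eta\delta)^{2d-1}\delta^2=C\eta^{d-1}\delta^{d+1-2k}.$$
This excludes $d\ge\max\{2,2k-1\}$ and proves (i).

For $k=1$, assertion (ii) follows from (i), so let $k\ge2$. The set
$$T_1:=\{(q,v,\zeta,s)\in T\mid|q|_\infty=1,\ \zeta\in D\}$$
is compact by (4.6). Lemma 4.1 applies over each of the $2k$ faces of the cube, so its conclusion holds for $T_1$ with $m=k-1$.

We claim that for every $\zeta\in D$ and every unbounded $1$-Lipschitz path $v:[0,\infty)\to\mathbb R^d$ with $v(0)=0$,
$$(q,v(t),\zeta,s)\in T_1\quad\text{for some }t\ge1/M\text{ and some }q,s. \tag{4.9}$$
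Choose $t_1$ with $r|v(t_1)|>2C_0\sqrt k$. For large $n$, apply Lemma 2.4(ii) to the chain $u_i:=\tau_nv(it_1/n)$, $0\le i\le n$. The points $q_i:=p_i/\tau_n$ start at zero and make steps of length at most $Mt_1/n$, while $\max_i|J^*z_i-\zeta|\to0$ as $n\to\infty$. For large $n$ the last point satisfies $|q_n|_\infty>1$, since otherwise a cluster point would violate (4.6). At the first index with $|q_i|_\infty\ge1$ we have $it_1/n\ge1/M$ and $|q_i|_\infty\le1+Mt_1/n$. Passing to a cluster point proves (4.9).

Applied to rays, (4.9) shows that the mapping to $(v/|v|,\zeta)$ takes $T_1\cap\{|v|\ge1/M\}$ onto $\mathbb S^{d-1}\times D$. The measure of the latter set is therefore at most
$$C\delta^{-2(k-1)}(\eta\delta)^{-d}(\eta\delta)^{2d-1}=C\eta^{d-1}\delta^{d+1-2k}.$$
This excludes $d\ge2k-1$ and proves the first bound in (ii).

Finally, assume (N) and $d\ge3$. Given $\zeta\in D$, put $\nu:=\zeta/|\zeta|$ and $v^\perp:=v-\langle\nu,v\rangle\nu$. Apply (4.9) to the unit speed paths that go from $0$ to $\lambda\nu$, where $0\le\lambda\le1/(2M)$, and then continue along a ray orthogonal to $\nu$. We find that the pairs $(\langle\nu,v\rangle,v^\perp/|v^\perp|)$, taken over the points of $T_1$ with this $\zeta$ and with $|v^\perp|\ge1/(2M)$, cover $[0,1/(2M)]\times\mathbb S^{d-2}$.

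By (4.7), one piece contributes to this cylinder a set of measure at most $C\delta^2(\eta\delta)^{d-2}$. Hence each $\zeta\in D$ occurs in at least $C^{-1}\delta^{-2}(\eta\delta)^{2-d}$ pieces. On the other hand, the vectors $\zeta$ occurring in one piece form a set of measure at most $C(\eta\delta)^d$. Integration over $D$ gives
$$\operatorname{vol}D\le C\delta^{-2(k-1)}\delta^2(\eta\delta)^{d-2}=C\eta^{d-2}\delta^{d+2-2k}.$$
This excludes $d\ge\max\{3,2k-2\}$ and completes the proof. $\square$

## 5 Exactness of the Bounds for Hemiregularity

We begin with the building block for Lipschitzian potentials. Encoding the digits of a target vector in nested cubes is a classical device; see, e.g., Kaufman [9]. Here the digits are carried by gradients of functions oscillating in a second variable. Changing a gradient by $\delta$ then requires changing the function by little more than $\delta^2$.

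**Lemma 5.1. (Partial gradients filling a cube.)** *Let $d=2k-1$. There is a Lipschitz function $E:\mathbb R^k\times\mathbb R^d\to\mathbb R$ with the following properties:*

(i) *$E(q,\cdot)=0$ for $q\notin[1,2]^k$, each $E(q,\cdot)$ is of class $C^2$, and $E$, $\nabla_vE$, $\nabla_v^2E$ are bounded.*

(ii) *For all $v\in\mathbb R^d$ and $\xi\in[-1,1]^d$ there is $q\in[1,2]^k$ with $\nabla_vE(q,v)=\xi$.*

*Proof.* Since $d/k<2$, there is an integer $N\ge4$ such that $n:=\lceil(10N)^{d/k}\rceil$ satisfies $12n\le N^2$. A *label* is a pair $(a,b)$ with
$$a\in(N^{-1}\mathbb Z\cap[-2,2])^d,\qquad b\in\{0,\pi/2\}^d.$$
The number of labels is $(8N+2)^d\le n^k$.

Divide $[1,2]^k$ into $n^k$ equal cubes and assign a different one to each label. Shrink each assigned cube by the factor $3$ about its center. These are the cubes of generation one. Repeat the procedure inside each of them, and so on. A cube $K$ of generation $j$ has side $(3n)^{-j}$ and carries a label $(a,b)$. The tripled cubes of one generation have disjoint interiors.

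Choose a function $\chi_K:\mathbb R^k\to[0,1]$ with Lipschitz constant $(3n)^j$ that equals $1$ on $K$ and vanishes outside the interior of the tripled cube. With $\ell_j:=(2/N)^j$, put
$$h_K(v):=N^{1-j}\ell_j\sum_{i=1}^da_i\sin\Big(\frac{v_i}{\ell_j}+b_i\Big),\qquad E(q,v):=\sum_K\chi_K(q)h_K(v),$$
where the last sum runs over all generations $j\ge1$. For a cube of generation $j$,
$$|h_K|\le2dN(2/N^2)^j,\qquad|\nabla h_K|\le2\sqrt d\,N^{1-j},\qquad\|\nabla^2h_K\|\le2N2^{-j}.$$
At each $q$ at most one term of this generation is nonzero, and the sum of these terms has Lipschitz constant in $q$ at most
$$2dN(6n/N^2)^j\le2dN2^{-j}.$$
All these bounds are summable in $j$, which proves the Lipschitz continuity of $E$ and (i).

Given $v$ and $\xi$, we choose nested cubes $K_j$ such that the residuals $\xi_j:=\xi-\sum_{l\le j}\nabla h_{K_l}(v)$ satisfy $|\xi_j|_\infty\le N^{-j}$. This holds for $\xi_0=\xi$. At step $j$, select each $b_i$ so that $c_i:=\cos(v_i/\ell_j+b_i)$ has absolute value at least $1/2$. The number $N^{j-1}(\xi_{j-1})_i/c_i$ then lies in $[-2,2]$, and we select $a_i$ within $1/N$ of it. The cube with label $(a,b)$ inside $K_{j-1}$ has the required property. The common point $q$ of the cubes $K_j$ satisfies $E(q,\cdot)=\sum_jh_{K_j}$, and so $\nabla_vE(q,v)=\xi$. $\square$

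The following constructions use a common scaling function. Let $\sigma_0:[0,\infty)\to[0,\infty)$ be continuous, equal to $4^j$ on $[4^j,2\cdot4^j]$ for $j\in\mathbb Z$, and affine between these intervals. Then $\sigma(p):=\sigma_0(|p|_\infty)$ is Lipschitz continuous, vanishes only at the origin, and satisfies
$$\sigma(p)=\tau\quad\text{for }p\in\tau[1,2]^k\text{ whenever }\tau\text{ is a power of }4. \tag{5.1}$$

**Theorem 5.2. (Exactness for potentials and moving sets.)** *Let $k\ge1$.*

(i) *For $X=Y=\mathbb R^{2k-1}$ there is a globally Lipschitz function $\varphi:\mathbb R^k\times Y\to\mathbb R$, convex in $y$ and with $\varphi(0,y)=|y|$, such that the solution map of*
$$0\in y-x+\partial_y\varphi(p,y)$$
*is hemiregular near the origin. Here $\dim Q(0,0)=2k-1$.*

(ii) *There is a finite-dimensional system satisfying* (H1) *and* (N), *with $\dim Q(0,0)=\max\{k,2k-2\}$, whose solution map is hemiregular near the reference point.*

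*Proof.* To prove (i), take $E$ from Lemma 5.1 and a smooth compactly supported function $\theta$ equal to $1$ on $\mathbb B$. The Hessian of $\sqrt{1+|v|^2}$ is uniformly positive definite on the support of $\theta$. Hence
$$g(q,v):=\sqrt{1+|v|^2}+\varepsilon\theta(v)E(q,v)$$
is convex in $v$ for some $\varepsilon\in(0,1)$. Define $\varphi(0,y):=|y|$ and
$$\varphi(p,y):=\sigma(p)\,g\Big(\frac p{\sigma(p)},\frac y{\sigma(p)}\Big)\quad\text{for }p\ne0.$$
The function $H(q,v):=\theta(v)E(q,v)$ is Lipschitz continuous with compact support. Therefore $(t,p,y)\mapsto tH(p/t,y/t)$ has essentially bounded first derivatives on $\{t>0\}$, and it extends by zero to a Lipschitz function on $\{t\ge0\}$. The other term of $\varphi$ is $\sqrt{\sigma(p)^2+|y|^2}$. Thus $\varphi$ is globally Lipschitz.

We need two properties of this potential. First, since $\nabla_v^2g$ is bounded,
$$\nabla_y\varphi(p,\cdot)\text{ is Lipschitz continuous with constant }C/\sigma(p)\text{ for }p\ne0. \tag{5.2}$$
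Second,
$$\text{for all }y\text{ and }|\zeta|\le\varepsilon/2\text{ there is }p\text{ with }|p|\le C|y|\text{ and }\zeta\in\partial_y\varphi(p,y). \tag{5.3}$$
For $y=0$ take $p=0$. Otherwise choose a power $\tau$ of $4$ with $2|y|/\varepsilon\le\tau<8|y|/\varepsilon$, and put $v:=y/\tau$. Then $|v|\le\varepsilon/2$, so the vector
$$\xi:=\varepsilon^{-1}\Big(\zeta-\frac v{\sqrt{1+|v|^2}}\Big)$$
has norm at most $1$. Lemma 5.1(ii) gives $q\in[1,2]^k$ with $\nabla_vg(q,v)=\zeta$. By (5.1), the point $p:=\tau q$ verifies (5.3).

Now let $y\in S(x,p)$ with $(x,p,y)$ near the origin, and let $y'$ be a new target. If $p\ne0$, keep $p$ and take $x':=y'+\nabla_y\varphi(p,y')$. Then $y'\in S(x',p)$, and (5.2) gives $|x'-x|\le(1+C/\sigma(p))|y'-y|$. If $p=0$, then $x-y$ is a subgradient of the norm at $y$ of length less than $1$, which forces $y=0$. Take $p'$ from (5.3) for $y'$ and $\zeta=x$, and put $x':=x+y'$. Then $y'\in S(x',p')$ and $|x'-x|+|p'|\le C|y'|$. This proves (i).

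For $k=1$, assertion (ii) follows from (2.1). For $k\ge2$, take the potential just constructed with $k-1$ parameters, so that $y\in\mathbb R^{2k-3}$. Define
$$\Omega(p,t):=\{(y,\lambda)\in\mathbb R^{2k-3}\times\mathbb R\mid\lambda\ge\varphi(p,y)+t\},\qquad(p,t)\in\mathbb R^{k-1}\times\mathbb R.$$
Use the base $(y,\lambda)-x$ with $x\in\mathbb R^{2k-2}$ and $\bar x:=(0,-1)$. These sets satisfy (N). The set $\Omega(0,0)$ is the second-order cone, and its normal cone at the origin has dimension $2k-2$.

At a point of $\operatorname{gph}S$ near the reference point, the normal vector $x-(y,\lambda)$ is close to $(0,-1)$. Consequently
$$\lambda=\varphi(p,y)+t,\qquad x=(y,\lambda)+\varrho(\zeta,-1),\qquad\zeta\in\partial_y\varphi(p,y),$$
with $\varrho$ near $1$ and $|\zeta|\le\varepsilon/2$. Let $(y',\lambda')$ be a new target. If $p\ne0$, put $p':=p$ and $\zeta':=\nabla_y\varphi(p,y')$. If $p=0$, then $y=0$; put $\zeta':=\zeta$ and take $p'$ from (5.3) for $y'$. In both cases set
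$$t':=\lambda'-\varphi(p',y'),\qquad x':=(y',\lambda')+\varrho(\zeta',-1).$$
Then $(y',\lambda')\in S(x',p',t')$. By (5.2), (5.3), and the Lipschitz continuity of $\varphi$, the distance from $(x',p',t')$ to $(x,p,t)$ is at most a constant, depending only on $p$, times $|y'-y|+|\lambda'-\lambda|$. $\square$

We turn to Hölder moving graphs. An $\alpha$-Hölder image of $\mathbb R^k$ has Hausdorff dimension at most $k/\alpha$; surjections between cubes with the optimal exponent are constructed in [4]. For $\alpha<1$ the bound in Theorem 3.2(i) exceeds $k/\alpha$. To attain it, we let the field parameters locate the solution only up to a quadratic error, which the base parameter then removes.

**Theorem 5.3. (Exactness for Hölder moving graphs.)** *Let $k\ge1$, $\alpha\in(0,1]$, and $d:=\lfloor k(2-\alpha)/\alpha\rfloor$. There is a system with $X=Y=\mathbb R^d$ and $Q(0,0)=\mathbb R^d$ that satisfies* (H1) *and* $(\mathrm G_\alpha)$ *and whose solution map is hemiregular near the origin. Each $Q(p,\cdot)$ is the subdifferential of a closed convex function.*

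*Proof.* For $d=k$ use (2.1). Let $d>k$ and put $\beta:=2k/(d+k)$. Then $\alpha\le\beta<1$ and $k/\beta<d$.

We first construct finite sets $Z_n\subset[0,a_n]^k$ and bijections $c_n:Z_n\to\{0,\dots,2^{kn}-1\}^d$ such that
$$|c_n(u)-c_n(u')|_\infty\le|u-u'|^\beta. \tag{5.4}$$
Start with $Z_0=\{0\}$ and $a_0=0$. To obtain $Z_n$, arrange $2^{kd}$ translates of $[0,a_{n-1}]^k$, each carrying a copy of $Z_{n-1}$, in an array with $2^d$ translates per side and gaps of length $2^{kn/\beta}$. The new target grid consists of $2^{kd}$ translates of the old one. Match the two families of translates and use $c_{n-1}$ on each pair. Points in different copies are at distance at least $2^{kn/\beta}$, and their images differ by at most $2^{kn}$ in the maximum norm. Thus (5.4) follows by induction. Moreover,
$$a_n=2^da_{n-1}+(2^d-1)2^{kn/\beta}.$$
Since $k/\beta<d$, we have $a_n\le\Lambda2^{dn}$ with a constant $\Lambda$.

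For each even $n\ge2$, put $\tau:=2^{-kn}$ and define
$$c\big(\tau\mathbf 1+\Lambda^{-1}\tau2^{-dn}u\big):=2\tau^2c_n(u)-\tau\mathbf 1,\qquad u\in Z_n,$$
where $\mathbf 1$ denotes a vector of ones. Put also $c(0):=0$. As $\tau2^{-dn}=\tau^{2/\beta}$, (5.4) shows that $c$ is $\beta$-Hölder on each of these finite sets, with a common constant. A point at scale $\tau$ has distance at least $\tau/2$ from the origin and from all points at smaller scales, while the corresponding values differ by at most $2\tau$ in the maximum norm. Hence $c$ is $\beta$-Hölder on its whole domain. Extend it coordinatewise, by McShane's formula, to a $\beta$-Hölder mapping $c:\mathbb R^k\to\mathbb R^d$. For each of the above scales,
$$\tau[-1,1]^d\subset c\big(\tau[1,2]^k\big)+2\sqrt d\,\tau^2\mathbb B. \tag{5.5}$$

Now take $f:=-x$ and
$$Q(p,y):=\{z\mid y=c(p)+\sigma(p)z\},\qquad\text{so that}\qquad S(x,p)=c(p)+\sigma(p)x.$$
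For $p\ne0$ the field is the gradient of $|y-c(p)|^2/(2\sigma(p))$, and for $p=0$ it is the normal cone mapping of $\{0\}$. Keeping $z$ fixed as $p$ varies verifies $(\mathrm G_\alpha)$.

At points with $p\ne0$, hemiregularity follows by varying $x$ alone. Let $p=0$, $|x|\le1/2$, and let $y\ne0$ be small. Choose one of the above scales with $2|y|\le\tau\le2\cdot4^k|y|$. Since $|y-\tau x|\le\tau$, (5.5) provides $p'\in\tau[1,2]^k$ with
$$|y-\tau x-c(p')|\le2\sqrt d\,\tau^2.$$
Put $x':=(y-c(p'))/\tau$. By (5.1) we have $S(x',p')=y$, and $|x'-x|+|p'|\le C\tau\le C|y|$. $\square$

**Remark 5.4. (Parameter identification and the remaining gap.)**

(i) In [1, Remark 4.5(i)] the failure of metric regularity is interpreted as ill-posedness of parameter identification. Our results give an exact solvability threshold for this inverse problem. Let $\varphi:\mathbb R^k\times\mathbb R^d\to\mathbb R$ be locally Lipschitzian and convex in $y$. Consider the observations $(y,z)$ such that $y$ minimizes $\varphi(p,\cdot)-\langle z,\cdot\rangle$ for some $p$. If $d\ge2k$, they form a Lebesgue null set. Indeed, the corresponding quadruples $(p,y,z,\varphi(p,y))$ form a countable union of compact sets satisfying (4.1), and the estimate (4.8) applies to each of them. If $d=2k-1$, then by (5.3) the observations can include the product of $\mathbb R^d$ with a ball.

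(ii) By Theorem 4.2(ii), the solution maps in Theorem 5.2(i) for $k\ge2$ and in Theorem 5.2(ii) for $k\ge3$ are not metrically regular around the reference point. We leave open whether metric regularity is compatible with $\dim Q(0,0)>k$ under (E) or (N). The first undecided cases are dimension $4$ with three parameters for potentials, and dimension $5$ with four parameters for moving sets.
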